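# How Much Overvoltage Makes Optimal Power Flow in Direct Current Networks Tractable

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Gan and Low proved that a second-order cone programming (SOCP) relaxation of optimal power flow in direct current networks is exact when voltages have no upper bounds. We ask how high voltages must be allowed to rise. Suppose that a network has $n$ buses, voltage limits within $[a,b]$, a strictly increasing cost at the swing bus, and a stable feasible point. Then one SOCP yields an operating point that meets all constraints except the voltage upper bounds, costs no more than any stable feasible point, and satisfies $V_i^2\le b^2+\kappa(\frac54+\Phi)$. Here $\kappa=b^4/a^2+(b-a)^2$, $\Phi=\frac n2\tanh\frac{\ln\Lambda}{2n}$, and $\Lambda$ is the effective resistance from bus $i$ to the swing bus times the total conductance at the swing bus. Conversely, for any fixed band, a swing voltage of at most $9a/8$, and large $n$ and $\Lambda$, it is NP-hard to keep $V_i^2$ below $(1-\epsilon)a^2\Phi$ at even one bus. The leading constants agree as $b/a\to1$. Both results extend to any fixed stability margin. Without stability, it is NP-hard to stay within any voltage factor specified in the input.**

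## I. Introduction

The optimal power flow (OPF) problem chooses power injections of least cost subject to the power flow equations and to limits on injections and voltages. In direct current (DC) networks all quantities are real, but the problem is still nonconvex.

Gan and Low [1] proved that a second-order cone programming (SOCP) relaxation solves this problem on any network, provided that the voltage upper bounds are infinite and the cost at the swing bus is strictly increasing. They asked whether a nearly optimal solution can be recovered when the relaxation is not exact.

Their theorem suggests a way to make the question quantitative. Keep the cost, the injection limits and the voltage lower bounds, and let voltages exceed their upper bounds. Unlimited excess makes the problem convex. One might hope that a few percent is enough, at least if the instance has a feasible point that is stable and close to nominal voltage.

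### Summary

This paper shows that no constant factor is enough, and identifies the amount that is. It is governed by

$$\Phi(n,\Lambda):=\frac n2\tanh\frac{\ln\Lambda}{2n},\tag{1}$$

where $n$ is the number of buses and $\Lambda$ measures the spread of resistances. Let all voltage limits lie in $[a,b]$.

First, we prove that *if a stable feasible point exists, then squared voltages of at most $b^2+\kappa(\frac54+\Phi)$ suffice*, where $\kappa=b^4/a^2+(b-a)^2$. Under the cost assumption of [1], one SOCP then matches the cost of every stable feasible point.

Second, we prove that *under the same promise, squared voltages below $(1-\epsilon)a^2\Phi$ are NP-hard to achieve* for large $n$ and $\Lambda$. This holds for any fixed band with swing voltage at most $9a/8$. It holds even if only one bus is monitored and the other constraints may be violated by a small constant fraction. For narrow bands the threshold is therefore asymptotically $\sqrt{n/2}$ times nominal voltage when $\ln\Lambda\gg n$, and $\frac12\sqrt{\ln\Lambda}$ times nominal voltage when $1\ll\ln\Lambda\ll n$.

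Third, we prove that *without the promise of stability, no factor given in the input can be achieved* unless P = NP, even when $\Lambda\le5$.

## II. The optimal power flow problem

### A. Power flow model

We use the model of [1]. The buses are $\mathcal N=\{0,\dots,n-1\}$. Bus 0 is the swing bus, with fixed voltage $V_0$, and $\mathcal N^+=\mathcal N\setminus\{0\}$. Line $i\sim j$ has conductance $y_{ij}$, and $d_i:=\sum_{j\sim i}y_{ij}$. An *operating point* is a vector $V$ of positive voltages on $\mathcal N^+$. Its power injections are

$$P_i(V):=V_i\sum_{j\sim i}y_{ij}(V_i-V_j),\qquad i\in\mathcal N.$$

Let $L$ be the network Laplacian with row and column 0 deleted, and let $Z:=L^{-1}$, which is entrywise nonnegative. For a vector $x$ on $\mathcal N^+$ we put $x_0=0$ and write

$$E(x):=x^{\mathsf T}Lx=\sum_{j\sim k}y_{jk}(x_j-x_k)^2 ,$$

where each line is counted once.

### B. The OPF problem and its relaxation

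$$\begin{aligned}\textbf{OPF:}\ \min_V\quad&\sum_{i\in\mathcal N}f_i(P_i(V))\\ \text{s.t.}\quad&\underline p_i\le P_i(V)\le\overline p_i,\quad \underline V_i\le V_i\le\overline V_i,\qquad i\in\mathcal N^+.\end{aligned}$$

We assume the following throughout.

- A1 The network is connected and all conductances are positive.
- A2 The voltage $V_0$ and all voltage limits lie in $[a,b]$, where $0<a<b$.
- A3 The injection limits are finite, each $f_i$ is continuous, and $f_0$ is strictly increasing.

**Definition 1** *An operating point is $\nu$-admissible if, for $i\in\mathcal N^+$,*

$$V_i\ge(1-\nu)\underline V_i,\qquad \underline p_i-\nu|\underline p_i|\le P_i(V)\le\overline p_i+\nu|\overline p_i|.$$

*It is admissible if it is $0$-admissible.*

An admissible point thus meets every constraint except possibly the voltage upper bounds.

For a set $\mathcal P$ of injection vectors on $\mathcal N^+$, the relaxation without voltage upper bounds is

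$$\begin{aligned}\textbf{SOCP}(\mathcal P)\textbf{:}\ \min_{p,W,p_0}\quad&\sum_{i\in\mathcal N}f_i(p_i)\\ \text{s.t.}\quad&p_i=\sum_{j\sim i}y_{ij}(W_{ii}-W_{ij}),\quad i\in\mathcal N;\\&W_{00}=V_0^2;\qquad W_{ii}\ge\underline V_i^2,\quad i\in\mathcal N^+;\\&0\le W_{ij}=W_{ji}\le\sqrt{W_{ii}W_{jj}},\quad i\sim j;\qquad p\in\mathcal P.\end{aligned}$$

**Proposition 1** ([1, Theorem 2 and the remark after it]) *For any set $\mathcal P$, every solution of SOCP$(\mathcal P)$ satisfies $W_{ij}=\sqrt{W_{ii}W_{jj}}$ on every line.*

Such a solution gives the operating point $V_i=\sqrt{W_{ii}}$, which has $P_i(V)=p_i$.

Define the linearized squared voltages $\hat v(p):=V_0^2\mathbf 1+2Zp$. At a feasible point of the relaxation, $2p_j=\sum_{k\sim j}y_{jk}(W_{jj}-W_{kk})+D_j$, where

$$D_j:=\sum_{k\sim j}y_{jk}(W_{jj}-2W_{jk}+W_{kk})\ge0.$$

Multiplying by $Z$ gives

$$\hat v_i(p)-W_{ii}=\sum_{j\in\mathcal N^+}Z_{ij}D_j\ge0.\tag{2}$$

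This identity also holds at every operating point, with $W_{jk}=V_jV_k$ and $D_j=\sum_{k\sim j}y_{jk}(V_j-V_k)^2$.

### C. Stability and spread

**Definition 2** *Let $0<\theta\le1$. An operating point is $\theta$-stable if $\theta L+\operatorname{diag}(P_i(V)/V_i^2)$ is positive definite. It is stable if it is $1$-stable.*

The power flow Jacobian is $\operatorname{diag}(V)\,[L+\operatorname{diag}(P_i/V_i^2)]$. Stability therefore means that the Jacobian is invertible and no voltage falls when an injection rises. This is the usual notion of long-term voltage stability, and it selects the high-voltage solution [9]. A smaller $\theta$ means a larger stability margin.

The *spread* at bus $i$ is

$$\Lambda_i:=d_0Z_{ii}\ge1.$$

It depends only on the network, and $Z_{ii}$ is the effective resistance between buses $i$ and 0. The function $\Phi$ is increasing in $\Lambda$ and nondecreasing in $n$. It lies between $\tanh(1)\min\{\frac n2,\frac14\ln\Lambda\}$ and $\min\{\frac n2,\frac14\ln\Lambda\}$.

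Finally, put

$$\beta:=\frac{2\theta^2}{1+\theta},\qquad \kappa:=\beta b^2(b/a)^{2/\theta}+(b-a)^2 .$$

For $\theta=1$ we have $\beta=1$, and $\kappa$ is the constant of Section I.

### D. Related work

The journal version [2] of [1] also proves exactness for uniform voltage upper bounds with negative injection lower bounds. Li et al. [3] extend this to stand-alone microgrids and give recovery heuristics for line limits. Our hard instances have uniform voltage limits and escape these results through generators with fixed output.

The idea of replacing voltage upper bounds by linear constraints on the injections comes from the modified OPF problems of [2], [4]. That modification can discard feasible points. We determine how much the linear constraints must be loosened so that no stable feasible point is lost. Bolognani and Zampieri [5] bound the error of a linearized power flow under a smallness condition on the loads. Our bound holds on the whole stable region within the band.

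NP-hardness is known for alternating current OPF and its feasibility problem [6]–[8]. Those results do not quantify the overvoltage that restores tractability. We know of no earlier result that does so for DC networks.

Section III borrows three tools from the theory of optimal Hardy inequalities [10], [11]: the ground state substitution, the square root of a Green function as a test function, and summation over level sets. We add an interpolation at every second level, which produces the factor $n/2$. Section IV uses the following result.

**Proposition 2** ([12, Proposition 2.1.2]) *Consider CNF formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

We call formulas of the second kind *far from satisfiable*.

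## III. A sufficient amount of overvoltage

The first theorem bounds the linearization error at stable points. It is proved in Section III-A.

**Theorem 1** *Let $V$ be $\theta$-stable, with all voltages in $[a,b]$. Then for $i\in\mathcal N^+$,*

$$0\le\hat v_i(P(V))-V_i^2\le\kappa\left(\tfrac54+\Phi(n,\Lambda_i)\right).$$

The bound does not involve the size of the injections. It leads us to define

$$B_i:=\overline V_i^2+\kappa\left(\tfrac54+\Phi(n,\Lambda_i)\right),\qquad \mathcal P_B:=\{p:\ \underline p\le p\le\overline p,\ \hat v(p)\le B\}.$$

**Theorem 2** *Suppose that OPF has a $\theta$-stable feasible point. Then SOCP$(\mathcal P_B)$ has a solution. Every solution gives an admissible operating point that satisfies $V_i^2\le B_i$ for $i\in\mathcal N^+$ and costs no more than any $\theta$-stable feasible point.*

*If $\theta$ is a fixed rational, the data are rational and the costs are convex and piecewise linear, then a rational operating point meeting these guarantees up to additive error $\nu$ can be computed in time polynomial in the input length and $\log(1/\nu)$.*

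The theorem is proved in Appendix C.

### A. Proof of Theorem 1

The idea is to turn stability into an upper bound on the line losses, and to test that bound on a function built from row $i$ of $Z$. We use two lemmas, which are proved in Appendices A and B.

**Lemma 1** *Under the hypotheses of Theorem 1, every vector $u$ on $\mathcal N^+$ satisfies*

$$\sum_jD_ju_j^2\le\beta b^2(b/a)^{2/\theta}E(u).$$

**Lemma 2** *For each $i\in\mathcal N^+$ there is a vector $u$ with $u_j^2\le Z_{ij}$ for all $j$, such that*

$$E(u)\le\tfrac54+\Phi(n,\Lambda_i),\qquad\sum_jd_j(Z_{ij}-u_j^2)\le\Phi(n,\Lambda_i).$$

Take $u$ from Lemma 2. By (2),

$$\hat v_i-V_i^2=\sum_jD_ju_j^2+\sum_jD_j(Z_{ij}-u_j^2).$$

The first sum is at most $\beta b^2(b/a)^{2/\theta}(\frac54+\Phi)$ by Lemma 1. The second is at most $(b-a)^2\Phi$, because $D_j\le(b-a)^2d_j$. This proves Theorem 1. ∎

## IV. A necessary amount of overvoltage

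The next theorem is the main result. It is proved in Section IV-B.

**Theorem 3** *Fix rationals $0<a<b$, $\theta\in(0,1]$, $\epsilon\in(0,1)$ and $V_0$ with $a\le V_0\le\min\{b,(1+\theta/8)a\}$. There are constants $\nu>0$ and $\Lambda^*$ with the following property.*

*Let $\Lambda(n)\ge\Lambda^*$ be any integer function computable in time polynomial in $n$. Consider instances with $n$ buses, voltage limits $[a,b]$ at every bus, and a designated bus $t$ with $\Lambda_t\le\Lambda(n)$. It is NP-hard to distinguish the following cases.*

1. *OPF has a $\theta$-stable feasible point.*
2. *Every $\nu$-admissible point satisfies $V_t^2\ge(1-\epsilon)\,\beta a^2\,\Phi(n,\Lambda(n))>b^2$.*

Hence, unless P = NP, no polynomial-time algorithm can find a $\nu$-admissible point below this threshold on all instances of the first kind, even if it ignores cost. Removing all voltage upper bounds except the one at $t$ does not help. In particular, a single finite upper bound already destroys the tractability given by Proposition 1.

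The coefficients of $\Phi$ in Theorems 2 and 3 have ratio

$$\frac{\kappa}{\beta a^2}=(b/a)^{2+2/\theta}+\frac{(b/a-1)^2}{\beta},$$

which tends to 1 as $b/a\to1$. For $\theta=1$ and the band $[0.95,1.05]$, the two bounds on $V_t$ differ asymptotically by a factor below 1.23.

Two choices of $\Lambda(n)$ are of particular interest.

- With $\Lambda(n)=2^{n^2}$, we have $\Phi\sim n/2$. This regime needs an exponential range of conductances.
- With $\Lambda(n)$ constant or polynomial, we have $\Phi\sim\frac14\ln\Lambda(n)$. All data are then ratios of polynomially bounded integers, so the problem is strongly NP-hard.

The promise of stability cannot be removed from Theorem 2, as the next theorem shows. It is proved in Appendix G.

**Theorem 4** *Fix rationals $0<a<b$ and $V_0$ with $a\le V_0\le\min\{b,9a/8\}$. There is a constant $\nu>0$ with the following property. Given an integer $K\ge b/a$ in binary, and an instance with limits $[a,b]$ and a bus $t$ with $\Lambda_t\le5$, it is NP-hard to distinguish the case that OPF is feasible from the case that every $(\nu/K^2)$-admissible point has $V_t>Ka$.*

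### A. The construction

The network has two parts. A *logic part* can hold an output bus at voltage $a$ if a given formula is satisfiable, and forces it slightly higher if the formula is far from satisfiable. An *amplifier* turns this small excess into a large one. Each amplifier stage is a generator and a load whose surplus is exactly consumed by the line between them at voltage $a$. At higher voltage the loss drops, and the surplus must flow out through weak lines.

Rescale so that $a=1$. Fix a rational $\alpha$ with $0<\alpha\le\min\{\theta/2000,(b-1)/3\}$, and define

$$\chi(s):=2s+\alpha/s-1,\qquad V^{\rm F}:=\chi(1)=1+\alpha,\qquad V^{\rm T}:=\chi(1+\alpha).$$

Then $\alpha<V^{\rm T}-V^{\rm F}<2\alpha$. Take a formula as in Proposition 2, with $N$ variables and $5N/3$ clauses.

*Logic part.* All lines here have conductance 1.

- There is an output bus $o$ with fixed injection $-\alpha N$.
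- Each of the $2N$ literals has a bus $\ell$, joined to the swing bus, with injection range $[-1,1]$.
- Each literal also has a gate bus $\ell'$, joined to $\ell$ and $o$, with fixed injection $-\alpha$.
- Each clause, and each pair of opposite literals, is a set $S$ of literals. It has a test bus joined to the literal buses in $S$, with fixed injection $-q_S$, where
$$q_S:=(|S|-1)(V^{\rm F}-1)+(V^{\rm T}-1)\le5\alpha .$$

Together with the swing bus, this part has at most $9N$ buses.

*Amplifier.* Its parameters are an integer $m\ge1$ and a rational $\sigma\in(0,1)$. For $k=1,\dots,m$, put

$$y_k:=N\sigma^{2k},\qquad c_k:=\tfrac12\beta(1-\sigma)^2y_k,\qquad\tau:=\frac{1-\sigma}{1+\sigma}.$$

- Trunk buses $t_1,\dots,t_m$ form a path starting at $t_0:=o$. Line $t_{k-1}\sim t_k$ has conductance $y_k$.
- Bus $t_k$ has fixed injection $-c_k/\alpha$.
- A leaf with fixed injection $(1+\alpha)c_k/\alpha$ is joined to $t_k$ by a line of conductance $c_k/\alpha^2$.

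The designated bus is $t:=t_m$. Summing a geometric series gives

$$\sum_{j=k}^{k+r-1}c_j=\tfrac12\beta\tau y_k(1-\sigma^{2r})\le\tfrac12y_k .\tag{3}$$

To reach a prescribed $n$, we attach spare buses with injection range $[-1,1]$ to one literal bus by unit lines.

We have $d_0=2N$, and there are $2N$ internally disjoint paths of three unit lines from bus 0 to $o$. Since deleting lines cannot decrease effective resistance,

$$\Lambda_t\le2N\Big(\frac3{2N}+\sum_{k=1}^m\frac1{y_k}\Big)\le3+\frac{2\sigma^{-2m}}{1-\sigma^2}.\tag{4}$$

### B. Proof of Theorem 3

We use three lemmas, which are proved in Appendices D, E and F. Their constants may depend on $\alpha$, $\theta$ and $\gamma$, but not on the formula, $m$ or $\sigma$.

**Lemma 3** *If the formula is satisfiable, then OPF has a $\theta$-stable feasible point.*

**Lemma 4** *There is $\zeta\in(0,\frac14)$ with the following property. If the formula is far from satisfiable, $V$ is $\zeta$-admissible, and the current from $t_1$ into $o$ is at least $-\zeta N$, then $V_o>1+\zeta$.*

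**Lemma 5** *For all $\sigma_0,\eta\in(0,1)$ there are $\nu>0$ and $C$ with the following property. If the formula is far from satisfiable and $\sigma\le\sigma_0$, then every $\nu$-admissible point satisfies*

$$V_t^2\ge(1-\eta)^3\beta\tau m-C.$$

Thus each stage uses two buses and adds almost $\beta\tau$ to the squared voltage. Writing $\sigma=e^{-2\psi}$ gives $\tau=\tanh\psi$, and by (4) each stage adds $4\psi$ to the logarithm of the spread. This is the origin of formula (1). It remains to choose $m$ and $\sigma$.

Let $\eta=1/J$ for an integer $J\ge8/\epsilon$. Choose a rational $\rho\in(0,1)$ with $\psi_0:=\frac J2\ln(1/\rho)\le\eta$, and put $\sigma_0:=\rho^J=e^{-2\psi_0}$. Take $\nu$ and $C$ from Lemma 5, and fix an integer $C_1\ge3+2/(1-\sigma_0^2)$.

Given a formula, let $n:=\max\{(9N+1)J,\,n^*\}$, where $n^*$ is a constant. Put

$$m_1:=\lfloor(n-9N)/2\rfloor\ge(1-\eta)n/2,\qquad\lambda:=\ln(\Lambda(n)/C_1).$$

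For large $\Lambda^*$ we have $\lambda\ge4\psi_0$ and $\lambda\ge(1-\eta)\ln\Lambda(n)$.

Let $m$ be the largest integer with $m\le m_1$ and $4m\psi_0\le\lambda$. Let $j\ge J$ be the largest integer with $4m(j/J)\psi_0\le\lambda$. Set $\sigma:=\rho^j$, so that $\psi=(j/J)\psi_0$.

These choices require only comparisons of the form $C_1\rho^{-2mj}\le\Lambda(n)$. Every number in the instance has $O(\log\Lambda(n)+\log n)$ bits, so the reduction takes polynomial time. By (4), $\Lambda_t\le C_1\sigma^{-2m}\le\Lambda(n)$.

The maximality of $j$ gives

$$\psi\ge(1-\eta)\frac\lambda{4m}\ge(1-\eta)^2\frac{\ln\Lambda(n)}{4m}.$$

Write $\Phi=\Phi(n,\Lambda(n))$. There are two cases.

- If $m=m_1$, then $(1-\eta)n/2\le m\le n/2$. Concavity of $\tanh$ gives $\tau m\ge(1-\eta)^3\Phi$.
- If $m<m_1$, then $\lambda<4(m+1)\psi_0\le8m\psi_0$, so $\psi\le2\eta$. Hence $\tau\ge(1-2\eta)\psi$, and $\tau m\ge(1-2\eta)(1-\eta)^2\frac14\ln\Lambda(n)$.

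In both cases $\tau m\ge(1-4\eta)\Phi$. Choose $n^*$ and $\Lambda^*$ so large that $\eta\beta\Phi\ge C$ and $(1-\epsilon)\beta\Phi>b^2$.

If the formula is far from satisfiable, Lemma 5 gives $V_t^2\ge(1-8\eta)\beta\Phi\ge(1-\epsilon)\beta\Phi$ at every $\nu$-admissible point. If it is satisfiable, Lemma 3 gives case 1. Theorem 3 now follows from Proposition 2. ∎

## V. Conclusion

For DC networks with a stable feasible point, the infinite voltage upper bounds in the theorem of Gan and Low can be replaced by bounds of order $\sqrt{1+\Phi(n,\Lambda)}$. Unless P = NP, no polynomial-time method improves this order in the worst case. The leading constant is also optimal in the limit of narrow bands, for every fixed stability margin.

Several questions remain. We have not determined the exact constant for a band of fixed width. The hard instances are meshed and have buses of large degree, and the threshold for radial networks may be lower. It would also be useful to know how the threshold falls as the tolerance $\nu$ grows beyond the small constant in Theorem 3.

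## Appendix

### A. Proof of Lemma 1

Since $P_j/V_j^2=\sum_{k\sim j}y_{jk}(1-V_k/V_j)$, stability gives, for every $x$ with $x_0=0$,

$$\sum_{j\sim k}y_{jk}\Big[\theta(x_j-x_k)^2+\Big(1-\frac{V_k}{V_j}\Big)x_j^2+\Big(1-\frac{V_j}{V_k}\Big)x_k^2\Big]\ge0.$$

Let $\omega(s):=s^{-1/\theta}$, and substitute $x_j=\omega_ju_j$ with $\omega_j:=\omega(V_j)$. Because $\omega'(s)=-\omega(s)/(\theta s)$, the bracket equals

$$\theta\big[\omega_j\omega_k(u_j-u_k)^2-\omega_jR_{jk}u_j^2-\omega_kR_{kj}u_k^2\big],$$

where $R_{jk}:=\omega(V_k)-\omega(V_j)-\omega'(V_j)(V_k-V_j)$.

On $[a,b]$ we have $\omega''\ge(2/\beta)b^{-2-1/\theta}$. Taylor's theorem therefore gives

$$\omega_jR_{jk}\ge\beta^{-1}b^{-2-2/\theta}(V_j-V_k)^2.$$

Also $\omega_j\omega_k\le a^{-2/\theta}$. Summing over the lines yields

$$\beta^{-1}b^{-2-2/\theta}\sum_jD_ju_j^2\le a^{-2/\theta}E(u),$$

which is the claim. ∎

### B. Proof of Lemma 2

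Put $G_j:=Z_{ij}$ and $G_0:=0$. These are the potentials of a unit current from bus $i$ to bus 0. Hence $0\le G_j\le G_i$ and $\sum_{j\sim0}y_{0j}G_j=1$. In particular, $s_0:=1/d_0\le G_i$.

*Level sets.* Let $s\in(0,G_i)$ differ from every $G_j$. A line *crosses* $s$ if $s$ lies between the potentials of its ends. By current balance on $\{j:G_j>s\}$, the lines crossing $s$ carry total current 1. Those among them that are not incident to bus 0 carry

$$1-\sum_{j\sim0,\ G_j>s}y_{0j}G_j=\sum_{j\sim0,\ G_j<s}y_{0j}G_j\le\min\{1,d_0s\}.\tag{5}$$

*The test function.* At most $n-2$ buses have potentials in $(s_0,G_i)$. List these potentials in nondecreasing order, with repetitions. Take as knots $s_0$, $G_i$, and the entries in even positions.

Let $s_0<\dots<s_H=G_i$ be the distinct knots. Then $H\le n/2$, and each interval $(s_{l-1},s_l)$ contains the potential of at most one bus.

Let $\varphi(s)=\sqrt s$ on $[0,s_0]$ and at the knots, and let $\varphi$ be linear between consecutive knots. Put $u_j:=\varphi(G_j)$. Concavity of the square root gives $u_j^2\le G_j$. Define

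$$T_l:=\int_{s_{l-1}}^{s_l}\varphi'(s)^2\,ds=\frac{s_l-s_{l-1}}{(\sqrt{s_l}+\sqrt{s_{l-1}})^2}=\tanh\Big(\frac14\ln\frac{s_l}{s_{l-1}}\Big).$$

Since $s_H/s_0=\Lambda_i$, concavity of $\tanh$ gives

$$\sum_lT_l\le H\tanh\frac{\ln\Lambda_i}{4H}\le\Phi(n,\Lambda_i).\tag{6}$$

If $H=0$, the sum is empty and $\Phi=0$.

*First inequality.* The lines at bus 0 contribute at most $\sum_{j\sim0}y_{0j}G_j=1$ to $E(u)$. For any other line with $G_j\le G_k$, the Cauchy–Schwarz inequality gives

$$y_{jk}(u_k-u_j)^2\le y_{jk}(G_k-G_j)\int_{G_j}^{G_k}\varphi'(s)^2\,ds.$$

Summing over these lines and using (5) and (6),

$$E(u)\le1+\int_0^{s_0}\frac{d_0s}{4s}\,ds+\sum_lT_l\le\tfrac54+\Phi(n,\Lambda_i).$$

*Second inequality.* We have $u_j^2=G_j$ unless $G_j$ lies in some interval $(s_{l-1},s_l)$. In that case, direct expansion gives

$$G_j-u_j^2=\frac{(G_j-s_{l-1})(s_l-G_j)}{(\sqrt{s_l}+\sqrt{s_{l-1}})^2}.$$

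Every neighbor of $j$ has potential at least $s_l$ or at most $s_{l-1}$. The lines to neighbors of the first kind all cross a common level, so they carry total current at most 1. Their total conductance is thus at most $1/(s_l-G_j)$. Likewise, the remaining lines at $j$ have total conductance at most $1/(G_j-s_{l-1})$.

Adding the two bounds gives $d_j(G_j-u_j^2)\le T_l$. Each interval arises for at most one bus, so (6) finishes the proof. ∎

### C. Proof of Theorem 2

By Theorem 1, every $\theta$-stable feasible point $V$ has $P(V)\in\mathcal P_B$. It therefore gives a feasible point of SOCP$(\mathcal P_B)$ with the same cost. By (2), all feasible points of this program satisfy $W_{ii}\le B_i$. Its feasible set is thus compact and nonempty, so a solution exists. Proposition 1 now gives the first part of the theorem.

For the second part, define

$$F_i(v):=\sum_{j\sim i}y_{ij}\big(v_i-\sqrt{v_iv_j}\big),\qquad v_0:=V_0^2 .$$

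This is $P_i$ as a function of the squared voltages. It is convex, it is nonincreasing in $v_j$ for $j\ne i$, and $\partial F_i/\partial v_i\le d_i$. By (2) and $Z\ge0$, the inequalities $F_i(v)\le p_i$ on $\mathcal N^+$ imply $v\le\hat v(p)$.

Let $\delta>0$ be a small rational, and round $B$ up by at most $\delta$. First consider the convex program

$$\min\ f_0(F_0(v))+\sum_{i\in\mathcal N^+}f_i(p_i)\quad\text{s.t.}\quad p\in\mathcal P_B,\quad v_i\ge\underline V_i^2,\quad F_i(v)\le p_i\quad(i\in\mathcal N^+),$$

with every constraint loosened by $\delta$. Write $\mathrm{poly}$ for a polynomial in the input length. The feasible set has diameter at most $2^{\mathrm{poly}}$, and all functions have Lipschitz constants at most $2^{\mathrm{poly}}$ on it. It contains a ball of radius $\delta2^{-\mathrm{poly}}$ around each $\theta$-stable feasible point. The ellipsoid method [13] therefore finds a feasible pair $(p,v)$ whose objective exceeds the cost of any such point by at most $\delta$.

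Next put $p':=p+2\delta\mathbf 1$, and maximize $\sum_iv_i'$ subject to $v'\ge v$ and $F_i(v')\le p_i'$ on $\mathcal N^+$. This feasible set is bounded by $\hat v(p')$ and again contains a ball of radius $\delta2^{-\mathrm{poly}}$. Compute a feasible $v'$ within $\delta/\max_id_i$ of the optimum.

If $F_i(v')<p_i'-\delta$ for some $i$, then $v_i'$ could be raised by more than $\delta/d_i$ without losing feasibility. This contradicts near-optimality. Hence

$$|F_i(v')-p_i|\le2\delta\quad(i\in\mathcal N^+),\qquad F_0(v')\le F_0(v),\qquad v\le v'\le\hat v(p').$$

Taking $\delta=\nu2^{-\mathrm{poly}}$ and approximating each $\sqrt{v_i'}$ by a rational gives the required point. ∎

### D. Proof of Lemma 3

*Feasibility.* Fix a satisfying assignment and choose the voltages as follows.

- A true literal has $V_\ell=V^{\rm T}$ and $V_{\ell'}=1+\alpha$.
- A false literal has $V_\ell=V^{\rm F}$ and $V_{\ell'}=1$.
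- The output and trunk buses have voltage 1, and the amplifier leaves have voltage $1+\alpha$.
- Each spare bus has the voltage of its neighbor.
- Test bus $S$ has a voltage $s\in[1,V^{\rm T}]$ that solves $|S|s+q_S/s=\sum_{\ell\in S}V_\ell$.

The last equation has such a root. At $s=1$ its left side is $(|S|-1)V^{\rm F}+V^{\rm T}$, which is at most the right side because $S$ contains a true literal. At $s=V^{\rm T}$ the left side is the larger one.

The voltages on $\mathcal N^+$ lie in $[1,1+3\alpha]\subseteq[1,b]$. Substitution verifies all the fixed injections, using $V_\ell=\chi(V_{\ell'})$ at the gates and the fact that exactly $N$ literals are true at $o$.

Apart from the swing bus and spare buses, a literal bus has at most seven neighbors. Therefore

$$-\theta/8-21\alpha\le P_\ell/V_\ell\le24\alpha ,$$

and in particular $|P_\ell|\le1$. The point is feasible. This argument did not use the values of $y_k$ and $c_k$.

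*Stability.* Let $Q(x):=\theta E(x)+\sum_jP_jx_j^2/V_j^2$. We bound its terms in groups.

Along each path $0,\ell,\ell',o$, the Cauchy–Schwarz inequality gives

$$x_\ell^2+(x_\ell-x_{\ell'})^2+(x_{\ell'}-x_o)^2\ge\tfrac16(x_\ell^2+x_{\ell'}^2+x_o^2).$$

For each test bus choose one $\ell\in S$. Then

$$\theta(x_S-x_\ell)^2-5\alpha x_S^2\ge(\theta-10\alpha)(x_S-x_\ell)^2-10\alpha x_\ell^2,$$

and each literal is chosen at most six times.

On the trunk, write $x_k$ for $x_{t_k}$, $k\geq 1$, and use $(x-x')^2\ge(1-\sigma)x^2-(\sigma^{-1}-1)x'^2$ on each line, with $x'$ at the end nearer to $o$. Since $y_{k+1}=\sigma^2y_k$, the trunk lines contribute at least

$$-\theta N\sigma(1-\sigma)x_o^2+\theta(1-\sigma)^2\sum_ky_kx_k^2\ \ge\ -\frac{\theta N}4x_o^2+\frac{1+\theta}\theta\sum_kc_kx_k^2.$$

Let $x_k'$ be the entry at the leaf of $t_k$. The leaf line and the two injections of stage $k$ contribute

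$$\frac{c_k}{\alpha^2}\Big[\theta(x_k-x_k')^2-\alpha x_k^2+\frac\alpha{1+\alpha}x_k'^2\Big]\ge-\frac{(1+\theta)c_k}{\theta+\alpha(1+\theta)}x_k^2,$$

as one sees by minimizing over $x_k'$.

Adding these bounds leaves coefficients at least as large as the following.

| Term | Coefficient |
|---|---|
| $x_\ell^2$ | $\theta/6-\theta/8-81\alpha$ |
| $x_{\ell'}^2$ | $\theta/6-\alpha$ |
| $x_o^2$ | $N(\theta/3-\theta/4-\alpha)$ |
| $x_k^2$ | $(1+\theta)c_k\big(\frac1\theta-\frac1{\theta+\alpha(1+\theta)}\big)$ |

All four are positive, and the remaining terms are nonnegative. Thus $Q\ge0$. If $Q(x)=0$, then $x$ vanishes on the literal, gate, output and trunk buses. The terms of the test buses, amplifier leaves and spare buses then force $x=0$. ∎

### E. Proof of Lemma 4

Suppose that $V_o\le1+\zeta$, so that $|V_o-1|\le\zeta$. We derive a contradiction for small $\zeta$. The implied constants below depend only on $\alpha$. All voltages are at least $1-\zeta\ge3/4$.

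The power flow equation at gate $\ell'$ is $2V_{\ell'}-P_{\ell'}/V_{\ell'}=V_\ell+V_o$. It gives

$$\chi(V_{\ell'})=V_\ell+O(\zeta).$$

The function $s\mapsto|S|s+q_S/s$ is increasing for $s\ge3/4$. The equation at test bus $S$ therefore gives

$$\sum_{\ell\in S}V_\ell\ge|S|+q_S-O(\zeta)=(|S|-1)V^{\rm F}+V^{\rm T}-O(\zeta).$$

Define

$$z_\ell:=\frac{V_{\ell'}-1}\alpha,\qquad\Psi(z):=\frac{\chi(1+\alpha z)-V^{\rm F}}{V^{\rm T}-V^{\rm F}}.$$

For $1+\alpha z\ge3/4$, the function $\Psi$ is strictly convex and has $\Psi'\ge1/2$. Also $\Psi(0)=0$ and $\Psi(1)=1$. The estimates above show that $z_\ell\ge-O(\zeta)$, and that $\sum_{\ell\in S}\Psi(z_\ell)\ge1-O(\zeta)$ for every test set $S$.

Hence, for a suitable constant $C_2$, the numbers $\tilde z_\ell:=\min\{1,z_\ell+C_2\zeta\}$ and $X_\ell:=\Psi(\tilde z_\ell)$ lie in $[0,1]$ and satisfy

$$\sum_{\ell\in S}X_\ell\ge1\qquad\text{for every test set }S.\tag{7}$$

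Convexity gives $\tilde z_\ell\ge X_\ell$. Strict convexity gives a constant $\mu\in(0,\frac13]$ such that $\tilde z_\ell\ge X_\ell+\mu$ whenever $X_\ell\in[\frac13,\frac23]$.

Call a variable *undecided* if both of its literals have $X_\ell\ge\frac13$. By (7), the two values $\tilde z_\ell$ of any variable sum to at least 1. For an undecided variable they sum to at least $1+\mu$, because either one $X_\ell$ lies in $[\frac13,\frac23]$ or both exceed $\frac23$.

For every other variable, make true its unique literal with $X_\ell\ge\frac13$. Set the undecided variables arbitrarily. By (7), every clause has a literal with $X_\ell\ge\frac13$, so every violated clause contains an undecided variable. At least $5\gamma N/3$ clauses are violated, and each variable occurs in five clauses. Thus at least $\gamma N/3$ variables are undecided, and

$$\sum_\ell z_\ell\ge N+\mu\gamma N/3-O(\zeta)N.$$

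On the other hand, let $I_1\ge-\zeta N$ be the current from $t_1$ into $o$. Current balance at $o$ gives

$$\alpha\sum_\ell z_\ell=2N(V_o-1)-P_o/V_o-I_1\le\alpha N+O(\zeta)N.$$

The last two inequalities contradict each other when $\zeta$ is small enough. ∎

### F. Proof of Lemma 5

Let $V$ be $\nu$-admissible with $\nu\le\zeta$. We impose finitely many further smallness conditions on $\nu$, all independent of the formula, $m$ and $\sigma$.

Write $U_k:=V_{t_k}$, so that $U_0=V_o$. Let $U_k+\Delta_k$ be the voltage at the leaf of $t_k$. Put $I_k:=y_k(U_k-U_{k-1})$ and $I_{m+1}:=0$.

*One stage.* Let $g_k$ be the sum of the two injections of stage $k$, minus the loss $c_k\Delta_k^2/\alpha^2$ on its leaf line. The power flow equations at $t_k$ and its leaf give

$$I_k-I_{k+1}=g_k/U_k.\tag{8}$$

The two injections sum to $c_k(1+O(\nu))$. The equation at the leaf gives

$$0<\Delta_k(U_k+\Delta_k)\le(1+\nu)\alpha(1+\alpha).$$

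Let $\xi(U)$ be the positive root of $\xi(U+\xi)=\alpha(1+\alpha)$. Then $0<\Delta_k\le(1+\nu)\xi(U_k)$.

The function $h(U):=1-\xi(U)^2/\alpha^2$ is smooth and increasing, with $h(1)=0$ and $h(U)\to1$ as $U\to\infty$. We obtain

$$c_k\big(h(U_k)-O(\nu)\big)\le g_k\le c_k\big(1+O(\nu)\big),\qquad h(U_k)\ge-O(\nu).\tag{9}$$

The constants here depend only on $\alpha$, and (8) and (9) hold for any positive $y_k$ and $c_k$.

*The excess at $o$ persists along the trunk.* By (3), (8) and (9), $I_k\ge-O(\nu)y_k$ for all $k$. Hence $U_k\ge U_{k-1}-O(\nu)$ and $I_1\ge-O(\nu)N$. For small $\nu$, Lemma 4 gives $U_0>1+\zeta$.

Put $h_0:=h(1+\zeta/2)>0$ and $c_*:=\frac12\beta(1-\sigma_0)^2$, so that $c_k\ge c_*y_k$. For small $\nu$, (9) gives $g_k\ge c_kh_0/2$ whenever $U_k\ge1+\zeta/2$.

Suppose that $k$ is the first index with $U_k<1+\zeta$. For small $\nu$ we have $1+\zeta/2\le U_k\le2$, and so

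$$I_k=g_k/U_k+I_{k+1}\ge y_k\big(c_*h_0/4-O(\nu)\big)>0.$$

This says that $U_k>U_{k-1}$, a contradiction. Therefore $U_k\ge1+\zeta$ and $g_k\ge c_kh_0/2$ for all $k$. By (8), the sequence $U_k$ is increasing.

*Growth.* Equation (8) gives

$$U_k^2-U_{k-1}^2=\frac1{y_k}\sum_{j=k}^mg_j\,\frac{U_k+U_{k-1}}{U_j}.\tag{10}$$

All terms are positive. The term $j=k$ gives a lower bound, and (3) and (9) give an upper bound:

$$c_*h_0/2\le U_k^2-U_{k-1}^2\le2.\tag{11}$$

Choose an integer $r$ with $\sigma_0^{2r}\le\eta$. Take $\nu$ so small that the first error term in (9) is at most $\eta/2$. By (11), $U_k^2\ge kc_*h_0/2$ and $U_{k+r-1}^2\le U_{k-1}^2+2r$. Hence there is a constant $k_0$ such that, whenever $k_0<k\le m-r$ and $k\le j<k+r$,

$$g_j\ge(1-\eta)c_j,\qquad U_{k-1}/U_j\ge1-\eta.$$

Keeping only these $r$ terms in (10) and using (3), we get

$$U_k^2-U_{k-1}^2\ge(1-\eta)^2\beta\tau(1-\sigma^{2r})\ge(1-\eta)^3\beta\tau.$$

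Sum over $k_0<k\le m-r$. Since $\beta\tau\le1$, the lemma follows with $C=k_0+r$. ∎

### G. Proof of Theorem 4

Use the construction of Section IV-A with $\theta=1$ and $m=1$, but set

$$y_1:=N,\qquad c_1:=MN,\qquad M:=\lceil2/h_0\rceil K^2,$$

where $h_0$ is the constant from Appendix F. The first inequality in (4) gives $\Lambda_t\le5$. If the formula is satisfiable, the first half of Appendix D gives a feasible point.

Suppose that the formula is far from satisfiable, and let $V$ be $(\nu'/M)$-admissible for a small constant $\nu'$. Applying (9) with tolerance $\nu'/M$ gives $g_1\ge-O(\nu')N$, so $I_1=g_1/U_1\ge-O(\nu')N$. Lemma 4 yields $U_0>1+\zeta$, and hence $U_1=U_0+I_1/N\ge1+\zeta/2$.

Now (9) gives $g_1\ge MNh_0/2$. Therefore

$$V_t^2>U_1(U_1-U_0)=g_1/N\ge Mh_0/2\ge K^2.$$

The theorem follows from Proposition 2, with $\nu:=\nu'/\lceil2/h_0\rceil$. ∎
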